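\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{A Short Proof of Correctness \\ for Online Partition Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online Partition Iteration, an algorithm of Biza and Platt, learns an abstraction of a deterministic Markov Decision Process from sampled transitions. Their main theorem says that, with a nearest neighbor classifier, the algorithm almost surely finds a reward respecting partition with the stochastic substitution property as the sample grows. We give a short proof from the definitions, under the same hypotheses. It needs no theory of partition refinement and no convergence theorem for nearest neighbors: the classifier only has to reproduce its training labels. We also make the limit in the theorem precise and show by examples that stronger readings of it are false.
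\end{abstract}

\section{Introduction}

An agent can plan in a smaller model once it knows which of its choices are interchangeable. A robot clearing a table of identical cups, for instance, need not care which cup it lifts first. MDP homomorphisms \cite{ravindran2004} describe when such a grouping is safe. Grouped state-action pairs must earn the same reward and must lead to states that offer the same groups. The second requirement is called the stochastic substitution property (SSP).

Biza and Platt \cite{biza2019} learn the grouping from experience, using a classifier to label the pairs that the agent has not tried. Their proof of correctness rests on three auxiliary results. A lemma and a corollary adapted from \cite{givan2003} show that splits made with exact information are necessary. Another lemma uses the convergence of nearest neighbors \cite{cover1967} to compare the learned grouping of states with the exact one.

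All three can be avoided. To check the SSP for two given pairs, we need the labels of at most $2|A|$ pairs, namely those available in the two next states. Under the hypotheses of the theorem, these pairs eventually enter the training set, and from then on the classifier simply looks their labels up. This paper contributes the following:

\medskip
\noindent
\textbf{\#1:} We prove the correctness theorem, for finite and infinite state spaces, from this observation and the stopping rule of the algorithm (Section \ref{sec_correctness}). The proof also covers other classifiers and dependent experience.

\medskip
\noindent
\textbf{\#2:} The original statement does not define its limit. We prove it both for the finite-sample outputs and for their limit partition (Subsection \ref{sub_limit}). Section \ref{sec_examples}, which the proof does not use, shows why the statement takes this form.

\section{Background}

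\subsection{Reinforcement Learning}

Let $M=\langle S,A,\Phi,P,R\rangle$ be a Markov Decision Process (MDP) with states $S$, actions $A$, admissible state-action pairs $\Phi\subseteq S\times A$, transition function $P$ and reward function $R:\Phi\to\mathbb{R}$. Throughout, $A$ is finite and $P$ is deterministic. We write $x^+$ for the state that follows a pair $x\in\Phi$, and $\Phi_s$ for the finite set of pairs whose state is $s$.

\subsection{Abstraction with MDP homomorphisms}

The following definitions are those of \cite{ravindran2004,biza2019}. We write $x\equiv_B y$ when $x$ and $y$ share a block of a partition $B$.

\begin{definition}
Let $B$ be a partition of a set $Z\subseteq\Phi$. For a state $s$, let $B(s)$ be the set of blocks of $B$ that meet $\Phi_s$. The \textit{projection} $B|S$ groups the states according to the value of $B(s)$.
\end{definition}

\begin{definition}
$B$ is \textit{reward respecting} if $R$ is constant on each of its blocks. It has the \textit{SSP} if any two pairs in one block enter each block of $B|S$ with equal probability.
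\end{definition}

A pair $x$ enters the block of $x^+$ with probability one. Hence $B$ is a reward respecting SSP partition exactly when, for all $x,y\in Z$,
\begin{equation}\label{eq_ssp}
x\equiv_B y \quad\Longrightarrow\quad R(x)=R(y)\ \text{ and }\ B(x^+)=B(y^+).
\end{equation}

\section{Related Work}

Splitting blocks until nothing changes goes back to Moore's work on finite automata \cite{moore1956}. Givan et al.\ \cite{givan2003} developed the method for fully specified MDPs, and Ravindran \cite{ravindran2004} extended it to state-action pairs. The closest work is that of Biza and Platt \cite[Section 5]{biza2019}, which contains the only earlier proof of the theorem that we know. Like them, and like Givan et al., we obtain the SSP from the stopping rule. The difference lies in the treatment of the classifier. They use the fact that the nearest neighbor of a query converges to the query \cite{cover1967}, which does not by itself control the neighbor's label. We use the fact that it eventually equals the query.

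Our passage to the limit borrows the pigeonhole argument of Hennessy and Milner for finitely branching processes \cite{hennessy1985}. Matching each action in one state with some action in another is the idea behind the lax bisimulation of Taylor et al.\ \cite{taylor2008}.

Later work gives guarantees for other algorithms that learn partitions from data. Lehnert et al.\ \cite{lehnert2022} refine state partitions with learned predictors whose errors are assumed to be small. Abate et al.\ \cite{abate2024} train a state classifier and check it against a model of the system.

\section{Methods}

We first recall the algorithm (Subsection \ref{sub_algorithm}) and then define the limit of its outputs (Subsection \ref{sub_limit}).

\subsection{Partitioning algorithm}\label{sub_algorithm}

An observed transition has the form $(x,R(x),x^+)$. Let $X_n$ be the set of pairs in the first $n\ge1$ transitions, and let $X_\infty=\bigcup_n X_n$. Training a classifier on a partition $B$ of $X_n$ gives a function $g:\Phi\to B$. The 1 nearest neighbor classifier maps $z$ to the block of a closest point $\nu_n(z)\in X_n$, with ties broken by any fixed rule.

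\begin{algorithm}[ht]
\caption{Online Partition Iteration \cite{biza2019}}\label{alg_opi}
\begin{algorithmic}[1]
\State $B\gets$ the partition of $X_n$ by reward
\Repeat
  \State train $g$ on $B$
  \State give each observed next state $s$ the key $K(s)=\{g(z):z\in\Phi_s\}$ \label{line_project}
  \State split each block of $B$ by grouping its pairs $x$ according to $K(x^+)$ \label{line_split}
\Until{no block was split in this round}
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg_opi} combines Algorithms 2--4 of \cite{biza2019}. Line \ref{line_project} is their State Projection with every admissible action evaluated, as their theorem assumes. Line \ref{line_split} is the result of their inner loops, which keep the keys fixed and apply \textit{Split} for each key in turn. Their version stores repeated transitions, but copies have the same reward and next state, so they are never separated.

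We write $B_n$ for the output on $X_n$, $\equiv_n$ for $\equiv_{B_n}$, and $K_n(s)=\{g(z):z\in\Phi_s\}$ for the keys given by the classifier of the last round.

\subsection{Limit partition}\label{sub_limit}

The outputs \textit{converge} if, for all $x,y\in X_\infty$, the truth value of $x\equiv_n y$ is eventually constant. This can fail (Subsection \ref{sub_discrete}), so we use a limit that always exists. It retains every merge that the algorithm keeps making.

\begin{definition}
Write $x\sim y$ if $x\equiv_n y$ for infinitely many $n$. The \textit{limit partition} $B_\infty$ is the partition of $X_\infty$ in which two pairs share a block if and only if a finite chain of $\sim$ connects them.
\end{definition}

Whenever the outputs converge, $B_\infty$ is their limit.

\section{Proof of Correctness}\label{sec_correctness}

We begin with what the stopping rule gives on an arbitrary finite sample: the output is reward respecting and has the SSP with respect to the state blocks that the algorithm itself computes.

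\begin{lemma}\label{lemma_stop}
Algorithm \ref{alg_opi} halts, and $x\equiv_n y$ implies $R(x)=R(y)$ and $K_n(x^+)=K_n(y^+)$.
\end{lemma}

\begin{proof}
Every round but the last increases the number of blocks, which cannot exceed $n$. Pairs with different rewards are separated at the start, and blocks never merge. If $x\equiv_n y$ and $K_n(x^+)\ne K_n(y^+)$, the last round would have split a block.
\end{proof}

The theorem follows by replacing the keys $K_n(s)$ with the exact sets $B_n(s)$.

\begin{theorem}[Correctness, \cite{biza2019}]\label{theorem_correctness}
Let $M$ be a deterministic MDP with finite $A$, finite or infinite $S$, and a separable metric on $\Phi$. Suppose that the transitions are i.i.d.\ and that every pair in $\Phi$ is drawn with positive probability. Run Algorithm \ref{alg_opi} with the 1 nearest neighbor classifier. Then, with probability one, $X_\infty=\Phi$ and the following hold.
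\begin{enumerate}
\item[(a)] For every finite $F\subseteq\Phi$ and all sufficiently large $n$, $B_n$ satisfies \eqref{eq_ssp} for all $x,y\in F$. In particular, if $S$ is finite, $B_n$ is a reward respecting SSP partition of $\Phi$ for all large $n$.
\item[(b)] $B_\infty$ is a reward respecting SSP partition of the set $X_\infty$ of all observed pairs.
\end{enumerate}
\end{theorem}

\begin{proof}
At most $k$ pairs have probability $1/k$ or more, so $\Phi$ is countable. A pair of probability $p>0$ is missed forever with probability $\lim_n(1-p)^n=0$. Thus $X_\infty=\Phi$ almost surely. Fix a stream of transitions with this property.

(a) An observed pair is its own nearest neighbor, and the last classifier is trained on $B_n$. Therefore
\[
K_n(s)=B_n(s)\quad\text{whenever}\quad\Phi_s\subseteq X_n.
\]
For all large $n$, $X_n$ contains the finite set $F\cup\bigcup_{x\in F}\Phi_{x^+}$. Lemma \ref{lemma_stop} then gives \eqref{eq_ssp} on $F$.

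(b) Let $x\sim y$ and $z\in\Phi_{x^+}$. By (a), $R(x)=R(y)$, and for infinitely many $n$ the pair $z$ shares a block of $B_n$ with a member of $\Phi_{y^+}$. This set is finite, so $z\sim w$ for some $w\in\Phi_{y^+}$. Hence $B_\infty(x^+)\subseteq B_\infty(y^+)$, with equality by symmetry. So $R(x)$ and $B_\infty(x^+)$ are constant along chains of $\sim$, which is \eqref{eq_ssp} for $B_\infty$.
\end{proof}

The proof applies to any classifier that reproduces its training labels and to any stream that visits every pair, independent or not. Part (b) also holds with $n$ restricted to any infinite set of sample sizes. Consequently, the limit of every convergent subsequence of outputs is a reward respecting SSP partition.

\section{Examples}\label{sec_examples}

The wording of the theorem in \cite{biza2019} leaves room for three questions:
\begin{enumerate}
\item For infinite $S$, is $B_n$ eventually an SSP partition of the whole sample $X_n$ at once?
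\item Do the outputs always converge?
\item Is it enough that every neighborhood of a pair has positive probability?
\end{enumerate}
Subsection \ref{sub_discrete} answers the first two and Subsection \ref{sub_continuous} the third. Both examples have a single action, so we identify $\Phi$ with $S$ in them.

\subsection{Discrete chains}\label{sub_discrete}

Let $S=\mathbb{Z}$, with reward $1$ in odd states and $0$ in even states. Set $k^+=0$ for $|k|\le1$ and $k^+=k+\operatorname{sign}(k)$ otherwise. Put state $0$ at distance $1$ from every other state, and put distinct nonzero states at distance $2$. Draw $k$ with probability $p(k)$ proportional to $2^{-k^2}$. All hypotheses of Theorem \ref{theorem_correctness} hold.

Take $n$ large enough that $X_n\supseteq\{-2,\dots,2\}$. The nearest neighbor of every unobserved state is $0$. Consider the walk $k\mapsto\nu_n(k^+)$ on $X_n$, which follows the true dynamics but jumps to $0$ instead of leaving the sample. By induction, two states share a block after $r$ rounds exactly when the first $r+1$ rewards of their walks agree. Further rounds would not change the output, so $j\equiv_n k$ exactly when the walks from $j$ and $k$ have the same reward sequence.

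\textit{Every such output contains an error.} Let $m=\max X_n$, and let $e\in\{0,1\}$ have the parity of $m$. Their rewards agree and both walks move to $0$, so $m\equiv_n e$. But $B_n(m^+)=\emptyset\ne B_n(e^+)$, so \eqref{eq_ssp} fails. No assignment of the unobserved states to blocks can repair this. For a partition of all of $\Phi$, repeated use of \eqref{eq_ssp} would force $m$ and $e$ to have the same true reward sequence. Yet the sequence from $m$ has infinitely many ones, and the sequence from $e$ has at most one.

\textit{The outputs almost surely do not converge.} The reward sequence of the walk from $2$ consists of some number $u_n$ of copies of $(0,1)$, followed by zeros. Define $v_n$ in the same way for $-2$. Then $2\equiv_n-2$ exactly when $u_n=v_n$. Both counts tend to infinity, and one observation changes at most one of them, so $u_n\ne v_n$ infinitely often. On the other hand, the probability of drawing a state outside $\{-k,\dots,k\}$ before all states inside it have appeared is at most
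\[
\sum_{|j|\le k}\frac{\sum_{|i|>k}p(i)}{p(j)}\le 2(2k+1)\,4^{-k}.
\]
These bounds are summable. By the Borel--Cantelli lemma, almost surely $X_n$ is a symmetric interval for infinitely many $n$, and then $u_n=v_n$.

\subsection{Continuous state spaces}\label{sub_continuous}

Let $S=[0,1]$, with $R(1)=1$ and reward $0$ elsewhere. Set $s^+=0$ for $s<1/2$ and $s^+=1$ otherwise. Draw $0$ with probability $1/2$, and a uniform point otherwise. Every nonempty open set has positive probability, but state $1$ is almost surely never observed, so the output is always a single block. This block eventually contains $0$ and some $y\ge1/2$. These two states violate \eqref{eq_ssp} from then on, and in $B_\infty$, because $0^+$ is observed and $y^+$ is not. No reward respecting SSP partition of $\Phi$ can join them either, since $R(0^+)\ne R(y^+)$.

Lemma \ref{lemma_stop} holds under any sampling distribution. With an added continuity assumption, it still shows that all merges in the limit are valid.

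\begin{proposition}\label{prop_continuous}
Let $\Phi=S\times A$ have a separable metric $d$ that induces the product topology, with $A$ finite and discrete. Suppose that $R$ and $x\mapsto x^+$ are continuous, that the transitions are i.i.d., and that every nonempty open subset of $\Phi$ has positive probability. With the 1 nearest neighbor classifier, there is almost surely a reward respecting SSP partition $C$ of $\Phi$ such that each block of $B_\infty$ lies in a block of $C$.
\end{proposition}

\begin{proof}
Almost surely $X_\infty$ meets every nonempty set of a countable base, so it is dense (compare \cite{cover1967}). Then $z_n\to z$ implies $\nu_n(z_n)\to z$, because
\[
d(\nu_n(z_n),z)\le 2d(z_n,z)+d(z,X_n).
\]
Write $x\approx y$ if, along some subsequence of sample sizes, there are $x_n\equiv_n y_n$ with $x_n\to x$ and $y_n\to y$. This relation is symmetric and contains $\sim$. Let $C$ be the partition of $\Phi$ given by its chains.

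Suppose $x\approx y$. Lemma \ref{lemma_stop} and continuity give $R(x)=R(y)$. For each $a\in A$, the lemma also gives $b_n\in A$ with $\nu_n(x_n^+,a)\equiv_n\nu_n(y_n^+,b_n)$. Passing to a subsequence on which $b_n$ has a constant value $b$, we get $(x^+,a)\approx(y^+,b)$. Hence $C(x^+)\subseteq C(y^+)$, with equality by symmetry. Following chains of $\approx$ gives \eqref{eq_ssp} for $C$.
\end{proof}

\subsection{Discussion}

The answer to all three questions is no. The sample size needed in Theorem \ref{theorem_correctness}(a) must be allowed to depend on $F$, and part (b) cannot also assert convergence. The hypothesis that every pair has positive probability forces $\Phi$ to be countable, here as in \cite{biza2019}, and it cannot be relaxed to neighborhoods without a further assumption.

The discrete example also shows why we lose nothing by omitting the results on necessary splits. In \cite{givan2003} they serve to prove that the output is the coarsest valid partition. The theorem of Biza and Platt does not claim this, and it can fail: the blocks $\{k,-k\}$ form a reward respecting SSP partition, yet the algorithm separates $2$ from $-2$ infinitely often.

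\section{Conclusion}

We proved the correctness theorem of Biza and Platt \cite{biza2019} directly from the definitions. The stopping rule gives the SSP for the predicted labels. Each instance of the SSP involves finitely many labels, and these are exact once the corresponding pairs have been observed. Because the action set is finite, the property passes to the limit.

\begin{thebibliography}{9}

\bibitem{abate2024}
A.~Abate, M.~Giacobbe and Y.~Schnitzer. 2024.
Bisimulation Learning.
In \textit{Computer Aided Verification (CAV)}. arXiv:2405.15723.

\bibitem{biza2019}
O.~Biza and R.~Platt. 2019.
Online Abstraction with MDP Homomorphisms for Deep Learning.
In \textit{Proc.\ of the 18th International Conference on Autonomous Agents and Multiagent Systems (AAMAS)}. arXiv:1811.12929.

\bibitem{cover1967}
T.~Cover and P.~Hart. 1967.
Nearest Neighbor Pattern Classification.
\textit{IEEE Transactions on Information Theory} 13(1), 21--27.

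\bibitem{givan2003}
R.~Givan, T.~Dean and M.~Greig. 2003.
Equivalence Notions and Model Minimization in Markov Decision Processes.
\textit{Artificial Intelligence} 147(1--2), 163--223.

\bibitem{hennessy1985}
M.~Hennessy and R.~Milner. 1985.
Algebraic Laws for Nondeterminism and Concurrency.
\textit{Journal of the ACM} 32(1), 137--161.

\bibitem{lehnert2022}
L.~Lehnert, M.~J.~Frank and M.~L.~Littman. 2022.
Reward-Predictive Clustering.
arXiv:2211.03281.

\bibitem{moore1956}
E.~F.~Moore. 1956.
Gedanken-Experiments on Sequential Machines.
In \textit{Automata Studies}, Princeton University Press, 129--153.

\bibitem{ravindran2004}
B.~Ravindran. 2004.
\textit{An Algebraic Approach to Abstraction in Reinforcement Learning}.
Ph.D.\ dissertation, University of Massachusetts Amherst.

\bibitem{taylor2008}
J.~Taylor, D.~Precup and P.~Panangaden. 2008.
Bounding Performance Loss in Approximate MDP Homomorphisms.
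In \textit{Advances in Neural Information Processing Systems 21}, 1649--1656.

\end{thebibliography}

\end{document}
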